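# Exact Constants in Ratio Limit Theorems: a Majorizing Measure Formula for VC Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supremum of an empirical process over an arbitrary VC-subgraph class is shown to equal, to first order, an explicit majorizing measure integral. The constant in front of the integral is one, and a single formula covers the Gaussian and the Poisson ranges. This gives exact normalizations for ratio-type suprema over every VC class of sets, and closed formulas for the limits when the class is homogeneous.

*Key words and phrases:* empirical processes, ratio limit theorems, VC classes, majorizing measures, Erdős–Rényi laws.

## 1. Introduction

Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on $(S,\mathcal A)$, and let $P_n$ be their empirical measure. Given a Vapnik–Červonenkis (VC) class $\mathcal C$ and cutoffs $\delta_n\to0$, we wish to determine

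$$\sup_{C\in\mathcal C,\ P(C)\ge\delta_n}\frac{\sqrt n\,|P_n(C)-P(C)|}{\sqrt{P(C)}}\qquad\text{and}\qquad\sup_{C\in\mathcal C,\ P(C)\ge\delta_n}\left|\frac{P_n(C)}{P(C)}-1\right|$$

to first order from the geometry of $(\mathcal C,P)$. Both are suprema of $P_n-P$ over VC-subgraph classes that change with $n$, and we study the problem in that generality.

For intervals the constants are classical [19, 22]. Alexander [1] bounded these suprema by means of a capacity function, and proved sharpness for classes containing many essentially disjoint small sets. Giné, Koltchinskii and Wellner [12] showed that, for very general classes, ratio suprema are equivalent to normalizers built from expectations of localized suprema. They then bounded these expectations, up to a constant factor, through localized envelopes. This program was continued in [11, 13]. It leaves the value of the normalizers open, and capacity need not give even their order (cf. [27]).

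Descriptions of expected suprema up to constant factors are provided by the majorizing measure theorem and its descendants [4, 23]. Recent versions use integrals of information quantities [14, 17, 26]; the Gaussian bounds of [14] have the factors $1/2$ and $\sqrt2$. The functional closest to ours is that of Bednorz [3], for unconditional log-concave vectors. It integrates a soft minimum of entropies of exponential tilts, and is exact within factors $4/27$ and a universal constant. Thresholds for VC set systems are likewise known up to constants [21]. First-order formulas are known for models with a prescribed structure, such as generalized random energy models [6, 8].

Theorem 1 below shows that finite VC dimension alone yields a first-order formula. Its proof stratifies each function by an increasing sequence of *random* envelopes, chosen by a variational principle. The information in the envelopes gives the upper bound. Their optimality implies that sample points can be added to, or removed from, each stratum almost undetectably, and this gives the matching lower bound.

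Several ingredients have antecedents. The envelopes adapt the extraction of spread families [2, 16], through the optimality conditions of rate-distortion theory [5]. Planting combined with a truncated second moment is used in [20]. Lemma 2 follows the approach to logarithmic regret in [10]. Lemma 3 is a Poisson form of Marton's inequality [18], proved by a stochastic construction as in [15].

All classes are countable, and $K$ denotes a universal constant that may change from line to line. Our limit theorems hold in probability; almost sure constants are not considered.

## 2. Suprema over VC classes: a majorizing measure formula

Let $\mathcal F$ be a class of measurable functions whose subgraphs $\{(x,t):t<f(x)\}$ have VC dimension at most $d$, where $d\ge1$. Suppose that

$$|f|\le F\le U,\qquad Pf^2\le\sigma^2,\qquad f\in\mathcal F,$$

with $F$ measurable and $U$ a constant. Fix any number

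$$L\ge\log\Big(e+\frac{nPF^2}{dU^2}\Big),\qquad\text{and set}\qquad\Delta:=\sigma\sqrt{dn}+dUL^{5/6}.$$

The choice $L=\log(e+n)$ is always allowed. Define

$$k(s):=se^s-e^s+1,\qquad f\setminus g:=\operatorname{sign}(f)\,(|f|-|g|)_+,$$

so that $I_C\setminus I_D=I_{C\setminus D}$. For a probability measure $\mu$ on the $L_2(P)$ closure of $\mathcal F$, let

$$\Phi_\mu(f,\theta):=-\log\int e^{-nPk(\theta(f\setminus g))}\,\mu(dg),\qquad\Psi_\mu(f):=\int_0^{L/U}\Phi_\mu(f,\theta)\,\frac{d\theta}{\theta^2}.$$

Finally, put

$$\Gamma_n(\mathcal F):=\inf_\mu\sup_{f\in\mathcal F}\Psi_\mu(f),\qquad\Gamma_n^*(\mathcal F):=\sup_\mu\int\Psi_\mu\,d\mu .$$

**Theorem 1.** *For all $n$ and all $\varepsilon\in(0,1)$,*

$$\mathbb E\Big|\sup_{f\in\mathcal F}n(P_n-P)f-\Gamma_n(\mathcal F)\Big|\le\varepsilon\,\mathbb E\|n(P_n-P)\|_{\mathcal F}+K\varepsilon^{-6}\Delta .$$

*The same inequality holds with $\Gamma_n^*$ in place of $\Gamma_n$.*

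**Corollary 1.** *Let $\Gamma:=\Gamma_n(\mathcal F\cup-\mathcal F)$, which equals $\Gamma_n(\mathcal F)$ if the functions are nonnegative. Then*

$$\mathbb E\big|\,\|n(P_n-P)\|_{\mathcal F}-\Gamma\,\big|\le\varepsilon\Gamma+K\varepsilon^{-6}\Delta .$$

*In particular, $\|n(P_n-P)\|_{\mathcal F}/\Gamma\to1$ in $L_1$ along any sequence of classes and distributions for which $\Gamma/\Delta\to\infty$.*

There is also a Gaussian version.

**Theorem 2.** *Let $\mathcal F$ be as above and finite. Let $W_P$ be the centered Gaussian process with covariance $Pfg$, and let*

$$\Gamma_\infty:=\inf_\mu\max_{f\in\mathcal F}\int_0^\infty-\log\Big(\int e^{-s^2P(f\setminus g)^2/2}\,\mu(dg)\Big)\frac{ds}{s^2}.$$

*Then $\big|\mathbb E\max_{\mathcal F}W_P-\Gamma_\infty\big|\le\varepsilon\Gamma_\infty+K\varepsilon^{-6}\sigma\sqrt d$ for all $\varepsilon\in(0,1)$.*

**Remarks.** 1. Every measure $\mu$ supplies an upper bound through $\Gamma_n$ and a lower bound through $\Gamma_n^*$. For a finite class, $\Gamma_n$ is the value of a convex program.

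2. The leading term of the moment bound in [12] has order $\sigma\sqrt{dn\log(K\|F\|_{L_2(P)}/\sigma)}$. If $n\sigma^2\ge dU^2L^{5/3}$, then $\Delta\le2\sigma\sqrt{dn}$. In this range, Corollary 1 gives the exact asymptotics whenever any unbounded part of the logarithm is really present.

3. The term $\sigma\sqrt{dn}$ is necessary. For the class of all subsets of $d\ge2$ equally likely points, $\Gamma_n=0$, while the expected supremum has order $\sqrt{dn}$ for $n\ge d$. We have not optimized the exponents $6$ and $5/6$.

4. For sets, $\Gamma_n$ is a monotone function of the numbers $P(C\setminus D)$. Hence there is a Sudakov–Fernique comparison, valid also in the Poisson range. Let $\{C_t\}$ and $\{D_t\}$ have VC dimension at most $d$, with $P(C_t),Q(D_t)\le\sigma^2$ and $Q(D_s\setminus D_t)\le P(C_s\setminus C_t)$ for all $s,t$. Theorem 1 and Corollary 1, with $L=\log(e+n)$, give
$$\mathbb E\sup_tn(Q_n-Q)(D_t)\le(1+\varepsilon)\,\mathbb E\sup_tn(P_n-P)(C_t)+K\varepsilon^{-6}\Delta .$$

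Theorem 1 is proved in Sections 3–5. The other two statements follow from it.

*Proof of Corollary 1.* The class $\mathcal F\cup-\mathcal F$ has dimension at most $2d+1$. Apply Theorem 1 to it with $\varepsilon/2$ and rearrange. The assertion about nonnegative classes holds because $f\setminus g$ depends on $g$ only through $|g|$, and $k(-s)\le k(s)$ for $s\ge0$. □

*Proof of Theorem 2.* Take $L=\log(e+n)$ and substitute $\theta=s/\sqrt n$. Since $k(t)\sim t^2/2$ at zero, compactness of the set of measures and Fatou's lemma give $\liminf\Gamma_n/\sqrt n\ge\Gamma_\infty$. By convexity, measures of full support suffice in the definition of $\Gamma_\infty$. For these, dominated convergence applies, because $\Phi_\mu\le-\log\mu\{f\}$ and $\Phi_\mu=O(s^2)$ near zero. Thus $\Gamma_n/\sqrt n\to\Gamma_\infty$.

Divide the inequality of Theorem 1 by $\sqrt n$ and use the central limit theorem. The expected maxima of $W_P$ and of the $P$-bridge differ by at most $\sigma$, and $\mathbb E\|W_P\|_{\mathcal F}\le2\mathbb E\max_{\mathcal F}W_P+\sigma$. Rearranging gives the result. □

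## 3. Inequalities for Poisson processes

Until the last step of the proof of Theorem 1, $\mathcal F$ is finite and $U=1$. We put $\nu:=nP$, write $\|\cdot\|$ for the $L_2(\nu)$ norm, and write $\nu(h;B)$ for $\int_Bh\,d\nu$.

For bounded $u$, let $\Pi_u$ be the law of a Poisson process with intensity $e^u\nu$. For a point process $N$, let $Z:=N-\nu$. Then

$$\mathcal L_u(N):=\frac{d\Pi_u}{d\Pi_0}(N)=\exp\{Z(u)-\nu\psi(u)\},\qquad\psi(s):=e^s-1-s .$$

Relative entropy is denoted by $D(\cdot\|\cdot)$ and mutual information by $\mathbf I$. We often use

$$\mathbb E_QY\le D(Q\|Q')+\log\mathbb E_{Q'}e^Y,\tag{3.1}$$

which is an equality when $dQ\propto e^YdQ'$.

Call a class of measurable functions $\{\varphi(\cdot,f(\cdot)):f\in\mathcal F\}$ an *image with envelope $V$* if, for every $x$, the sum of $|\varphi(x,0)|$ and the total variation of $\varphi(x,\cdot)$ on $[-1,1]$ is at most $V(x)$. The class $\mathcal F$ itself is an image with envelope $2F$.

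**Lemma 1.** *For every finite measure $Q$ and every $\tau>0$, an image with envelope $V$ can be split into at most $(e+QV^2/\tau^2)^{Kd}$ cells of $L_2(Q)$ diameter at most $\tau$.*

*Proof.* Write $\varphi=\varphi_1-\varphi_2$, where each $\varphi_i(x,\cdot)$ is nondecreasing and bounded by $V(x)$. Pointwise nondecreasing maps do not increase the VC-subgraph dimension. A class of dimension $d$ with envelope $V$ is covered by $(K/t)^{Kd}$ balls of radius $t\|V\|_{L_2(Q)}$ for $0<t\le1$ ([24], Theorem 2.6.7). Apply this to both parts. □

**Lemma 2.** *Let $\mathcal U$ be an image with envelope $V\le b$, and let $N$ have law $\Pi_0$. Then*

$$\log\mathbb E\max_{u\in\mathcal U}\mathcal L_u(N)\le Kd\Big(1+b+\log\Big(1+\frac{\nu V^2}{d}\Big)\Big).$$

*Proof.* Let $\tilde N$ be Poisson with intensity $2e^b\nu$. Keep each of its points $x_i$ with probability $p_i(u):=e^{u(x_i)-b}/2$. The kept points have law $\Pi_u$. Let $q_u(\xi)$ be the conditional law of the vector $\xi$ of indicators of kept points. The total mass of the least upper bound of a family of measures does not increase under a measurable map. Hence

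$$\mathbb E\max_u\mathcal L_u\le\mathbb E\sum_\xi\max_uq_u(\xi).$$

Fix $\tilde N$ and let $\Lambda:=\log(e+\tilde N(V^2)/d)$. Split $\mathcal U$ into at most $e^{Kd\Lambda}$ cells of $L_2(\tilde N)$ diameter at most $\sqrt d$, and fix $u_0$ in a cell. Since relative entropy is nonnegative,

$$\log\frac{q_u(\xi)}{q_{u_0}(\xi)}\le\sum_i(\xi_i-p_i(u_0))\big(\operatorname{logit}p_i(u)-\operatorname{logit}p_i(u_0)\big).$$

As $p_i\le1/2$, the logit is a 2-Lipschitz function of $u(x_i)$. Under $q_{u_0}$, the right side therefore has subgaussian increments for the $L_2(\tilde N)$ distance. By Lemma 1 and Dudley's tail bound ([25], Theorem 8.1.6), its maximum over the cell exceeds $K(d\Lambda+t\sqrt d)$ with probability at most $2e^{-t^2}$. So each cell contributes at most $e^{Kd\Lambda}$, and $\sum_\xi\max_uq_u(\xi)\le e^{K_1d\Lambda}$ for a universal $K_1$.

Let $A:=1+K_1(b^2+e^b\nu V^2/d)$. Then

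$$\mathbb Ee^{K_1d\Lambda}\le(e+A)^{K_1d}\,\mathbb Ee^{K_1\tilde N(V^2)/A}\le(e+A)^{K_1d}e^{4d},$$

which proves the lemma. □

**Lemma 3.** *Suppose that the law $Q$ of $N^+$ is a finite mixture of laws $\Pi_u$. Let $\phi$ be a bounded random function with finitely many possible values, dependent on $N^+$ in any way. Using additional randomness, one can construct $N'$ with law $\Pi_0$ such that*

$$\mathbb E(N^+-N')(\phi)\le\sqrt{2D(Q\|\Pi_0)\;\mathbb E[N^+(\phi^2)+\nu\phi^2]}.$$

*Proof.* Give the points of $N^+$ independent uniform times in $[0,1]$. In its own filtration, the resulting process has predictable intensity $\lambda_t(x)\,dt\,\nu(dx)$, where $\lambda_t$ is the posterior mean of $e^u$ given the past. The likelihood formula for point processes [9] gives

$$D(Q\|\Pi_0)=\mathbb E\int(\lambda\log\lambda-\lambda+1)\,dt\,d\nu\ge\frac12\,\mathbb E\int\frac{(\lambda-1)^2}{\lambda\vee1}\,dt\,d\nu .$$

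Delete each point with probability $(1-1/\lambda)_+$, and add points at rate $(1-\lambda)_+\,dt\,d\nu$, using fresh randomness. The new process has the deterministic compensator $dt\,d\nu$, so it is Poisson by Watanabe's theorem [9]. Let $N'$ be its projection on $S$. Conditioning on $\phi$ and on the timed points of $N^+$ shows that

$$\mathbb E(N^+-N')(\phi)=\mathbb E\int\phi\,(1-1/\lambda)_+\,dN^+-\mathbb E\int\phi\,(1-\lambda)_+\,dt\,d\nu .$$

Apply the Cauchy–Schwarz inequality, and use $\lambda(1-1/\lambda)_+^2+(1-\lambda)_+^2=(\lambda-1)^2/(\lambda\vee1)$. □

## 4. Stratification by random envelopes

Fix $\varepsilon\in(0,1)$ and set

$$v:=n\sigma^2\vee d,\qquad\Theta:=L^{1/6},\qquad\theta_0:=\sqrt{d/v},\qquad\theta_j:=\theta_{j-1}+\varepsilon(\theta_{j-1}\wedge1).$$

Let $m$ be the first index with $\theta_m>\Theta$. Then $\Theta/2\le\theta_{m-1}\le L$. Both $d/\theta_0=\sqrt{dv}$ and $dL/\Theta=d\Theta^5$ are at most $\Delta$. Put

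$$a_j:=e^{2\theta_j}\theta_j^2/\theta_0^2,\qquad\tau_j:=\sqrt v/a_j,\qquad\ell_j:=d\log(ea_j/\varepsilon).$$

Thus $(1+\varepsilon)a_{j-1}\le a_j\le Ka_{j-1}$, and

$$e^{2\theta_j}\theta_j^2v=a_jd,\qquad e^{2\theta_j}\theta_j^2\sqrt v\,\tau_j=d.\tag{4.1}$$

We record some elementary estimates. Both $k(\theta t)$ and $\psi(\theta t)$ are nondecreasing in $\theta\ge0$. From $k(s)=s^2\int_0^1ye^{ys}dy$ and $\psi(s)=s^2\int_0^1(1-y)e^{ys}dy$ we get, for $|t|\le1$,

$$k(\theta_jt)\le(1+K\varepsilon)k(\theta_{j-1}t),\qquad\psi(\theta_jt)\le(1+K\varepsilon)\psi(\theta_{j-1}t).\tag{4.2}$$

Since $k'(s)=se^s$, for $|s|,|t|\le1$ we have

$$|k(\theta s)-k(\theta t)|\le e^\theta\theta^2(|s|+|t|)\,|s-t|.\tag{4.3}$$

Finally, with $c_j:=d\theta_j(1+\theta_j)/(\theta_j\wedge1)^2$,

$$\sum_{j=0}^m\frac{\ell_j}{\theta_j}\le\frac{K\Delta}{\varepsilon^2},\qquad\sum_{j=0}^m\Big(\frac{\ell_j}{\theta_j\wedge1}\Big)^{1/2}\le\frac{K\Delta^{1/2}}{\varepsilon^{3/2}},\qquad\sum_{j=0}^mc_j^{1/3}\le\frac{K\Delta^{1/3}}{\varepsilon}.\tag{4.4}$$

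Indeed, if $\theta_j\le1$, then $\theta_j=\theta_0(1+\varepsilon)^j$, $\ell_j\le K\varepsilon^{-1}d\log(e\theta_j/\theta_0)$ and $c_j\le2d/\theta_j$, and these terms sum geometrically. There are at most $K\Theta/\varepsilon$ other terms. For them, $c_j\le Kd\Theta^2$ and $\ell_j\le K\varepsilon^{-1}d(\Theta+\log\theta_0^{-1})$. It remains to note that $d\Theta^2(\Theta+\log\theta_0^{-1})\le K\Delta$.

From now on $f$ is a random element of $\mathcal F$ with an arbitrary law $\pi$.

**Lemma 4.** *On a finite probability space carrying $f$, there are $\sigma$-fields $\mathcal G_0\subset\dots\subset\mathcal G_m$, with $\mathcal G_0$ trivial and $f$ measurable for $\mathcal G_m$, and adapted random functions $0=G_0\le\dots\le G_m=F$, such that the strata and remainders*

$$f_j:=fI\{G_{j-1}<|f|\le G_j\},\qquad r_j:=fI\{|f|>G_j\}$$

*have the following properties.*

*(a) There are $\mathcal G_j$-measurable functions $g_j,h_j$, bounded by $1$ and of norm at most $\sqrt v$, with*
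$$\|f-r_j-g_j\|\le\tau_j\quad(j\ge0),\qquad\|f_j-h_j\|\le2\tau_{j-1}\quad(j\ge1).$$

*(b) For $j<m$,*
$$\mathbb E\|G_j\|^2\le Ka_j^3v/\varepsilon,\qquad\mathbf I(f;\mathcal G_j)\le\sum_{i=1}^j\big(\mathbb E\nu k(\theta_if_i)+K\ell_i\big).$$

*(c) For $j<m$ there is a $\mathcal G_j$-measurable $R_j$, with $\mathbb ER_j\le K\ell_j$, such that for every $g\in\mathcal F$*

$$\mathbb E\big[\exp\nu\big(k(\theta_jr_j);|f|\le4a_j|g|\big)\,\big|\,\mathcal G_j\big]\le e^{R_j},\tag{4.5}$$

$$\mathbb E\big[\exp\nu\big(k(\theta_jh_{j+1});|h_{j+1}|\le2a_j|g|\big)\,\big|\,\mathcal G_j\big]\le e^{R_j}.\tag{4.6}$$

*Proof.* For $j=0$ take $g_0=0$. Then (4.5) holds with $R_0=ed$.

Let $1\le j<m$, and work conditionally on an atom of $\mathcal G_{j-1}$. For $\mathcal D\subset\mathcal F$, with an empty maximum read as zero, define

$$G_{\mathcal D}:=G_{j-1}\vee\Big(F\wedge4a_j\max_{g\in\mathcal D}|g|\Big),$$

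$$\gamma(f,\mathcal D):=\nu\big(k(\theta_jf);G_{j-1}<|f|\le G_{\mathcal D}\big)-d\operatorname{card}\mathcal D .$$

Choose a probability vector $q$ maximizing $\mathbb E\log z(f)$, where $z(f):=\sum_{\mathcal D}q(\mathcal D)e^{\gamma(f,\mathcal D)}$. The maximum is nonnegative, since $\gamma(f,\emptyset)=0$. The first-order conditions are

$$\mathbb E\big[e^{\gamma(f,\mathcal D)}/z(f)\big]\le1\quad\text{for all }\mathcal D,\qquad\text{with equality if }q(\mathcal D)>0.\tag{4.7}$$

Given $f$, draw $\mathcal D$ with probability $q(\mathcal D)e^{\gamma(f,\mathcal D)}/z(f)$, and set $G_j:=G_{\mathcal D}$. By (4.7), $\mathcal D$ has law $q$. Hence

$$0\le\mathbf I(f;\mathcal D)=\mathbb E\gamma(f,\mathcal D)-\mathbb E\log z(f)\le\mathbb E\nu k(\theta_jf_j)-d\,\mathbb E\operatorname{card}\mathcal D .\tag{4.8}$$

By (4.1) and (4.3), $\mathbb E\operatorname{card}\mathcal D\le a_j$. So $\mathbb E\|G_j\|^2\le\mathbb E\|G_{j-1}\|^2+16a_j^3v$, and summation gives the first part of (b).

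Conditioning on $\mathcal D$ multiplies the law of $f$ by $e^{\gamma(f,\mathcal D)}/z(f)$. Also,

$$\gamma(f,\mathcal D\cup\{g\})-\gamma(f,\mathcal D)\ge\nu\big(k(\theta_jr_j);|f|\le4a_j|g|\big)-d .$$

Therefore (4.7), applied to $\mathcal D\cup\{g\}$, gives

$$\mathbb E\big[\exp\nu\big(k(\theta_jr_j);|f|\le4a_j|g|\big)\,\big|\,\mathcal G_{j-1},\mathcal D\big]\le e^d .$$

The truncations $\{gI\{|g|\le G_j\}:g\in\mathcal F\}$ form an image with envelope $4G_j$. Split it into cells of diameter at most $\tau_j$ by Lemma 1. Let $\mathcal G_j$ be generated by $\mathcal G_{j-1}$, by $\mathcal D$, and by the cell containing $f-r_j$. Let $p$ be the conditional probability of this cell given $(\mathcal G_{j-1},\mathcal D)$. By Jensen's inequality,

$$\mathbb E\log(1/p)\le Kd\log\big(e+16\,\mathbb E\|G_j\|^2/\tau_j^2\big)\le K\ell_j .$$

This proves (4.5) with $R_j=d+\log(1/p)$. Together with (4.8) and the chain rule, it also proves the second part of (b).

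Set $G_m=F$, and let $\mathcal G_m$ be generated by $\mathcal G_{m-1}$ and $f$. On each atom of $\mathcal G_j$ choose a possible value $f^*$ of $f$, and put

$$g_j:=f^*I\{|f^*|\le G_j\},\qquad h_j:=f^*I\{G_{j-1}<|f^*|\le G_j\}.$$

The truncations of $f$ and $f^*$ share a cell at levels $j-1$ and $j$, and $f^*=f$ if $j=m$. This gives (a).

Finally, suppose that $\phi,\chi$ are bounded by $1$, have norm at most $\sqrt v$, and satisfy $\|\phi-\chi\|\le2\tau_j$. Then, for every function $G\ge0$,

$$\nu\big(k(\theta_j\phi);|\phi|\le G\big)\le\nu\big(k(\theta_j\chi);|\chi|\le2G\big)+Kd .\tag{4.9}$$

This follows from (4.1) and (4.3), because $|\phi|\le|\phi-\chi|$ on $\{|\phi|\le G,\ |\chi|>2G\}$. Taking $\phi=h_{j+1}$ and $\chi=f_{j+1}$, we deduce (4.6) from (4.5), after increasing $R_j$ by $Kd$. □

The link between the supremum and the majorizing measure integral is the number

$$T=T(\pi):=\sum_{j=1}^mt_j,\qquad t_j:=\mathbb E\nu\big(f_j(e^{\theta_{j-1}f_j}-1)\big)\ge0 .$$

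We first compare $T$ with the integral. Large values of $\theta$ are handled by a crude bound, which does not require $\mathcal F$ to be finite.

**Lemma 5.** *There is a measure $\mu_0$ such that, for all $\theta>0$ and all $\pi$, both $\sup_f\Phi_{\mu_0}(f,\theta)$ and $\int\Phi_\pi(\cdot,\theta)\,d\pi$ are at most $Kd\log(e+e^\theta\theta^2\nu F^2/d)$.*

*Proof.* Let $\tau^2:=de^{-\theta}\theta^{-2}$. By (4.3), $\Phi_\mu(f,\theta)\le d-\log\mu\{g:\|f-g\|\le\tau\}$. For the second quantity, use a partition into cells of diameter $\tau$ and bound its entropy by the logarithm of the number of cells. For the first, let $\mu_0$ give weight $2^{-i-1}$ to the uniform measure on a minimal $2^{-i}\|F\|$-net, for each $i\ge0$. □

**Lemma 6.** *For all $\pi$ and $\mu$,*

$$T\le(1+K\varepsilon)\,\mathbb E\Psi_\mu(f)+K\varepsilon^{-2}\Delta,\qquad\mathbb E\Psi_\pi(f)\le(1+K\varepsilon)T+K\varepsilon^{-2}\Delta .$$

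*Proof.* Let $H(\theta):=\sum_{i=1}^m\mathbb E\nu k((\theta\wedge\theta_{i-1})f_i)$. The derivative of $\psi(\theta t)/\theta$ is $k(\theta t)/\theta^2$, and $k(s)+\psi(s)=s(e^s-1)$. Hence

$$T=\int_0^\infty H(\theta)\,\frac{d\theta}{\theta^2}.$$

For $j<m$ we have

$$H(\theta_j)=\sum_{i=1}^j\mathbb E\nu k(\theta_{i-1}f_i)+\mathbb E\nu k(\theta_jr_j).$$

With $\bar\ell_j:=\ell_0+\dots+\ell_j$, we claim that

$$H(\theta_j)\le\mathbb E\Phi_\mu(f,\theta_j)+K\bar\ell_j,\qquad\mathbb E\Phi_\pi(f,\theta_j)\le(1+K\varepsilon)H(\theta_j)+K\bar\ell_j .\tag{4.10}$$

For the first inequality, given $\mathcal G_m$, draw $g$ with probability proportional to $e^{-\nu k(\theta_j(f\setminus g))}\mu\{g\}$. The equality case of (3.1) gives

$$\mathbb E\Phi_\mu(f,\theta_j)\ge\mathbf I(f;g)+\mathbb E\nu k(\theta_j(f\setminus g)).$$

By the chain rule,

$$\mathbf I(f;g)=\sum_{i=1}^j\mathbf I(\mathcal G_i;g\mid\mathcal G_{i-1})+\mathbf I(f;g\mid\mathcal G_j).$$

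Apply (3.1) to each term, with the conditional product law as $Q'$. Using (4.6) and (4.9) for the sum, and (4.5) for the last term, we obtain

$$\mathbf I(f;g)\ge\sum_{i=1}^j\mathbb E\nu\big(k(\theta_{i-1}f_i);|f|\le a_{i-1}|g|\big)+\mathbb E\nu\big(k(\theta_jr_j);|f|\le a_j|g|\big)-K\bar\ell_j .$$

On the complementary sets $\{|f|>a_i|g|\}$, $i\le j$, inequality (4.3) gives

$$k(\theta_if)\le k(\theta_j(f\setminus g))+2e^{\theta_i}\theta_i^2f^2/a_i,$$

and the last term has integral at most $2d$. Since $f_1,\dots,f_j,r_j$ have disjoint supports, the first inequality in (4.10) follows.

For the second, let $f'$ be a conditionally independent copy of $f$ given $\mathcal G_j$. By (3.1) and data processing,

$$\mathbb E\Phi_\pi(f,\theta_j)\le\mathbf I(f;\mathcal G_j)+\mathbb E\nu k(\theta_j(f\setminus f')).$$

On $\{|f|>G_j\}$, the function $f\setminus f'$ lies between $0$ and $r_j$. Elsewhere it is bounded in absolute value by the difference of the truncations of $f$ and $f'$ at $G_j$, which has norm at most $2\tau_j$. So the last term is at most $\mathbb E\nu k(\theta_jr_j)+Kd$. Lemma 4(b) and (4.2) complete the proof of (4.10).

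Now integrate against $\theta^{-2}d\theta$ over three ranges.

- On $(0,\theta_0]$, both $H$ and $\Phi$ are at most $e\theta^2v$. This range contributes at most $e\Delta$.
- On $[\theta_0,\theta_{m-1}]$, use (4.10), monotonicity in $\theta$, and the bound $H(\theta_{j+1})\le(1+K\varepsilon)H(\theta_j)$. The additive errors total at most $K\sum_i\ell_i/\theta_i\le K\varepsilon^{-2}\Delta$.
- On $[\theta_{m-1},L]$, Lemma 5 gives $\mathbb E\Phi_\pi\le Kd(L+\theta)$, whose integral is at most $Kd(L/\Theta+\log2L)\le K\Delta$. The function $H$ is constant on $[\theta_{m-1},\infty)$. By (4.10) with $\mu=\pi$, its value there is at most $KdL+K\bar\ell_{m-1}$, so its integral is at most $K\varepsilon^{-2}\Delta$. □

## 5. Matching upper and lower bounds

For $N$ with law $\Pi_0$, let

$$M^+:=\mathbb E\max_{g\in\mathcal F}Z(g),\qquad M:=\mathbb E\max_{g\in\mathcal F}|Z(g)| .$$

**Lemma 7.** *If $\pi$ is the law of a maximizer $f$ of $Z$, then $M^+\le(1+K\varepsilon)T+K\varepsilon^{-2}\Delta$.*

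*Proof.* Carry out the construction of Lemma 4 conditionally independently of $N$ given $f$. Put $u_j:=\sum_{i\le j}\theta_if_i$. With $\theta_{m+1}^{-1}:=0$,

$$f=\sum_{j=1}^m(\theta_j^{-1}-\theta_{j+1}^{-1})\,u_j .$$

Given $\mathcal G_j$, the value $u_j(x)$ is a nondecreasing function of $f(x)$ on $[-G_j(x),G_j(x)]$, and it vanishes outside this interval. Thus $u_j$ belongs to a $\mathcal G_j$-measurable image with envelope $4\theta_jG_j$.

For $j<m$, apply (3.1) to the conditional law of $N$ given $\mathcal G_j$. By Lemma 2, Lemma 4(b) and Jensen's inequality,

$$\mathbb E\log\mathcal L_{u_j}(N)\le\mathbf I(N;\mathcal G_j)+K\ell_j\le\mathbf I(f;\mathcal G_j)+K\ell_j .$$

For $j=m$, condition on $\mathcal G_{m-1}$ instead. The envelope is then $4\theta_mF$, and the bound is $\mathbf I(f;\mathcal G_{m-1})+KdL$. Consequently

$$\mathbb EZ(u_j)\le\sum_{i\le j}\big(\mathbb E\nu(k+\psi)(\theta_if_i)+K\ell_i\big)+KdL\,I\{j=m\}.$$

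Multiply by $\theta_j^{-1}-\theta_{j+1}^{-1}$ and sum over $j$. The $i$th term receives the total weight $\theta_i^{-1}$, so (4.2) and (4.4) finish the proof. □

**Lemma 8.** *For every $\pi$, $\ T\le M^++K\varepsilon(T+M)+K\varepsilon^{-6}\Delta$.*

*Proof.* We construct processes $N_m,\dots,N_0$, each with law $\Pi_0$, such that $N_j$ is independent of $\mathcal G_j$. Write $Z_j:=N_j-\nu$. Then $\mathbb EZ_m(f)=0$ and $\mathbb EZ_0(f)\le M^+$. Each step will increase $\mathbb EZ_j(f)$ by nearly $t_j$.

Take $N_m$ independent of everything, and suppose that $N_j$ has been constructed. Abbreviate

$$\theta=\theta_{j-1},\quad a=a_{j-1},\quad\tau=\tau_{j-1},\quad h=h_j,\quad u=\theta h,\quad\phi=f-g_{j-1}.$$

Note that $r_{j-1}(e^{\theta f_j}-1)=f_j(e^{\theta f_j}-1)$. Lemma 4(a), (4.1) and the Cauchy–Schwarz inequality give

$$\nu\big|\chi(e^u-1)-f_j(e^{\theta f_j}-1)\big|\le Kd/\theta\qquad\text{for }\chi=\phi\text{ and for }\chi=h.\tag{5.1}$$

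*Step 1: changing the intensity.* Delete each point of $N_j$ with probability $c:=(1-e^u)_+$, and add a Poisson process with intensity $(e^u-1)_+\nu$. Given $\mathcal G_j$, the resulting process $N^+$ has law $\Pi_u$. Since $N_j$ is independent of $\mathcal G_j$,

$$\mathbb E(N^+-\nu)(\phi)=\mathbb EZ_j(f)+\mathbb E\nu\big(\phi(e^u-1)\big)-\mathbb EZ_j\big(c(f-g_j)\big).$$

Where $r_j\ne0$, we have $f_j=0$ and hence $c\le\theta|h-f_j|$. Therefore $\|c(f-g_j)\|\le2(1+\theta)\tau$, and (4.1) gives $\nu\psi(\theta c(f-g_j))\le Kd$.

Given $\mathcal G_j$, the function $\theta c(f-g_j)$ belongs to an image with envelope $3\theta c$. This envelope is at most $3\theta$ and has squared norm at most $9\theta^4v\le9ad$. Lemma 2 and Jensen's inequality now give $\theta\,\mathbb EZ_j(c(f-g_j))\le K\ell_j$. With (5.1), we obtain

$$\mathbb E(N^+-\nu)(\phi)\ge\mathbb EZ_j(f)+t_j-K\ell_j/\theta_j .\tag{5.2}$$

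*Step 2: the change is nearly undetectable.* Let $Q$ be the conditional law of $N^+$ given $\mathcal G_{j-1}$. We show that

$$\kappa_j:=\mathbb ED(Q\|\Pi_0)\le K\ell_j+K\sqrt{d\theta(1+\theta)t_j}.\tag{5.3}$$

Work on an atom of $\mathcal G_{j-1}$, and let $\mathbb E_\omega$ denote averaging over the finite space of Lemma 4, conditioned on this atom. For $g\in\mathcal F$ define

$$B(h,g):=\{|h|\le2a|g|\},\qquad Y_h(N):=\max_{g\in\mathcal F}\,(N-e^u\nu)\big(uI_{B(h,g)}\big).$$

For any set $B$, $\log\mathcal L_{uI_B}=(N-e^u\nu)(uI_B)+\nu(k(u);B)$. Hence, for each $B=B(h,g)$,

$$\mathcal L_ue^{-Y_h}\le e^{\nu(k(u);B)}\,\mathcal L_{uI_{B^c}}.\tag{5.4}$$

The density of $Q$ is $\bar{\mathcal L}:=\mathbb E_\omega\mathcal L_u$. Let $\tilde{\mathcal L}:=\mathbb E_\omega[\mathcal L_ue^{-Y_h}]$. By Bayes' formula, $\tilde{\mathcal L}/\bar{\mathcal L}$ evaluated at $N^+$ equals $\mathbb E[e^{-Y_h(N^+)}\mid N^+]$. Two applications of Jensen's inequality yield

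$$D(Q\|\Pi_0)\le\mathbb EY_h(N^+)+\log\int\bar{\mathcal L}\tilde{\mathcal L}\,d\Pi_0 .\tag{5.5}$$

To bound the integral, take independent copies $\omega,\omega'$. Apply (5.4) to $u'$ with $B:=B(h',f)$, where $f$ belongs to the unprimed copy. This gives

$$\int\mathcal L_u\mathcal L_{u'}e^{-Y_{h'}}\,d\Pi_0\le\exp\Big\{\nu\big(k(u');B\big)+\nu\big((e^u-1)(e^{u'}-1);B^c\big)\Big\}.$$

On $B^c$ we have $|h|\le|f|+|h-f_j|\le|h'|/a+|h-f_j|$. So the second term in the exponent is at most $e^{2\theta}\theta^2(v/a+2\tau\sqrt v)=3d$. Averaging over $\omega'$ by (4.6), and then over $\omega$, shows that the logarithm in (5.5) is at most $R_{j-1}+3d$.

For fixed $h$, the functions $uI_{B(h,g)}$, $g\in\mathcal F$, form an image with envelope $3|u|$. Symmetrization, Dudley's bound and Lemma 1 give

$$\int Y_h\,d\Pi_u\le K\sqrt{d\,\nu(u^2e^u)} .$$

Moreover $u^2e^u\le(1+\theta)\,u(e^u-1)$. Averaging over all atoms, and using (5.1) with $\chi=h$, proves (5.3).

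*Step 3: restoring the Poisson law.* Apply Lemma 3 on each atom of $\mathcal G_{j-1}$, and call the resulting process $N_{j-1}$. It has law $\Pi_0$ and is independent of $\mathcal G_{j-1}$. Thus

$$\mathbb EZ_{j-1}(f)=\mathbb EZ_{j-1}(\phi)\ge\mathbb E(N^+-\nu)(\phi)-\sqrt{2\kappa_j\,\mathbb E[N^+(\phi^2)+\nu\phi^2]} .\tag{5.6}$$

For $|t|\le1$ and $i\ge j$ we have $t(e^{\theta_{i-1}t}-1)\ge(\theta\wedge1)t^2/2$. Also $\tau^2\le v\theta_0/\theta\le\Delta/\theta$. Hence

$$\mathbb E\nu\phi^2\le2\,\mathbb E\nu r_{j-1}^2+2\tau^2\le\frac{4T+2\Delta}{\theta\wedge1}.$$

Given $\mathcal G_{j-1}$, the maps $t\mapsto(t-g_{j-1}(x))^2$ are 4-Lipschitz on $[-1,1]$. Symmetrization and the contraction principle therefore give $\mathbb EN_j(\phi^2)\le\mathbb E\nu\phi^2+KM$. By (5.1), the added points contribute at most $2t_j+Kd/\theta$ to $\mathbb EN^+(\phi^2)$. Writing $\bar T:=T+M+\Delta$, we conclude that

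$$\mathbb E[N^+(\phi^2)+\nu\phi^2]\le K\bar T/(\theta\wedge1).$$

Combining this with (5.2), (5.3) and (5.6) gives

$$t_j\le\mathbb EZ_{j-1}(f)-\mathbb EZ_j(f)+K\frac{\ell_j}{\theta_j}+K\bar T^{1/2}\Big[\Big(\frac{\ell_j}{\theta_j\wedge1}\Big)^{1/2}+(c_jt_j)^{1/4}\Big].$$

Sum over $j$. By Hölder's inequality, $\sum(c_jt_j)^{1/4}\le T^{1/4}(\sum c_j^{1/3})^{3/4}$. So (4.4) yields

$$T\le M^++K\varepsilon^{-2}\Delta+K\varepsilon^{-3/2}\bar T^{1/2}\Delta^{1/2}+K\varepsilon^{-3/4}\bar T^{3/4}\Delta^{1/4}.$$

By Young's inequality, the last two terms are at most $K\varepsilon\bar T+K\varepsilon^{-6}\Delta$. □

*Proof of Theorem 1.* By scaling we may take $U=1$. It suffices to prove the bound for small $\varepsilon$, with $K\varepsilon$ in place of $\varepsilon$ in the first term.

First let $\mathcal F$ be finite. The function $\mu\mapsto\Psi_\mu(f)$ is convex and continuous. The minimax theorem gives

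$$\Gamma_n=\max_\pi\min_\mu\int\Psi_\mu\,d\pi\le\Gamma_n^* .$$

Lemmas 6 and 7 give $M^+\le(1+K\varepsilon)\Gamma_n+K\varepsilon^{-2}\Delta$. Lemmas 6 and 8 give $\Gamma_n^*\le M^++K\varepsilon M+K\varepsilon^{-6}\Delta$. Thus both functionals are within $K\varepsilon M+K\varepsilon^{-6}\Delta$ of $M^+$.

Let $e_l:=\mathbb E\max_fl(P_l-P)f$, with $e_0=0$. By Jensen's inequality, $e_l$ is nondecreasing and $e_l/l$ is nonincreasing. Hence $|e_l-e_n|\le e_n|l-n|/n$. Dudley's bound gives $e_n\le K\sqrt{dn}$. Letting $l$ be Poisson with mean $n$, we find

$$|M^+-e_n|\le e_n/\sqrt n+\sigma\sqrt n\le K\Delta .$$

The same argument compares $M$ with $\mathbb E\|n(P_n-P)\|_{\mathcal F}$. The variance of $\max_fn(P_n-P)f$ is at most $n\sigma^2+4e_n$ ([7], Chapter 11), so its standard deviation is at most $\varepsilon e_n+K\Delta/\varepsilon$. This proves the theorem for finite classes.

In general, take finite classes increasing to $\mathcal F$, keeping $F$, $\sigma$ and $L$ fixed. The suprema converge by monotone convergence. By (4.3), moving $f$ and the mass of $\mu$ by at most $\tau$ in $L_2(\nu)$ changes $\Psi_\mu(f)$ by at most $4Le^L\sqrt v\,\tau$. Since $\mathcal F$ is totally bounded, $\Gamma_n$ and $\Gamma_n^*$ converge as well. □

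## 6. Ratio limit theorems for VC classes of sets

In this section the VC dimension $d$ is fixed, and constants may depend on it.

For any positive weights $w(C)$, the class $\{w(C)I_C:C\in\mathcal C\}$ has VC-subgraph dimension at most $d+1$. Indeed, shattered points $(x_i,t_i)$ must have $t_i\ge0$, and the sets whose subgraphs contain the highest point shatter the remaining $x_i$. Corollary 1 therefore applies directly to every weighted empirical process indexed by $\mathcal C$. We state the result for the two standard weights.

Let $n\delta_n\to\infty$ and let $\mathcal C_n:=\{C\in\mathcal C:P(C)\ge\delta_n\}$ be nonempty. Define

$$g_n:=e\vee\sup_{t\ge\delta_n}\frac1tP\Big(\bigcup\{C\in\mathcal C_n:P(C)\le t\}\Big),\qquad b_n^2:=\log g_n\vee\log\log n .$$

With the smallest admissible values of $L$, put

$$\gamma_n:=\frac1n\Gamma_n\Big(\Big\{\frac{I_C}{P(C)}:C\in\mathcal C_n\Big\}\Big),\qquad\beta_n:=\frac1{\sqrt n}\Gamma_n\Big(\Big\{\frac{I_C}{\sqrt{P(C)}}:C\in\mathcal C_n\Big\}\Big).$$

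**Theorem 3.** *Let $\mathcal C$ be any VC class.*

*(i) If $(\log g_n)^{5/6}=o(n\delta_n)$, then*
$$\sup_{C\in\mathcal C_n}\Big|\frac{P_n(C)}{P(C)}-1\Big|=\gamma_n+o_p(1+\gamma_n).$$

*(ii) If $b_n^{4/3}=o(n\delta_n)$, then*
$$\xi_n:=\sup_{C\in\mathcal C_n}\frac{\sqrt n\,|P_n(C)-P(C)|}{\sqrt{P(C)}}=\beta_n+o_p(\beta_n+b_n).$$
*If $b_n^{10/3}=O(n\delta_n)$ and $\beta_n\to\infty$, however slowly, then $\xi_n/\beta_n\to1$ in probability.*

*Proof.* The function $F_0:=\sup_{\mathcal C_n}I_C/P(C)$ satisfies $F_0\le1/\delta_n$ and $P(F_0>y)\le g_n/y$.

In (i), take $F=F_0$ and $U=\sigma^2=1/\delta_n$. Then $PF^2\le2g_n/\delta_n$, so $L=O(\log g_n+\log n\delta_n)$ and $\Delta/n\to0$.

In (ii), take $F=F_0^{1/2}$, $U=\delta_n^{-1/2}$ and $\sigma=1$. Then $PF^2\le g_n\log(e/\delta_n)$, so $L=O(b_n^2+\log n\delta_n)$ and

$$\Delta/\sqrt n=O\big(1+b_n^{5/3}/\sqrt{n\delta_n}\big).$$

All the assertions follow from Corollary 1. □

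For comparison, the VC theorems of [12] give convergence to zero in (i) when $\log g_n=o(n\delta_n)$. In (ii) they give $\xi_n=O_p(b_n)$ when $n\delta_n$ is of order $b_n^2$.

The functional has a closed form when all sets have the same overlap profile. Let now $\mathcal C_n$ be any classes of VC dimension at most $d$ whose members all have probability $\delta_n$. Let $w_n\to\infty$ satisfy $\log(P(\bigcup\mathcal C_n)/\delta_n)=O(w_n)$. Suppose that there are probability measures $\mu_n$ on the closures of $\mathcal C_n$, and a bounded nondecreasing function $\eta$, such that

$$-\frac1{w_n}\log\mu_n\{D:P(C\cap D)\ge t\delta_n\}\to\eta(t)\tag{6.1}$$

for a dense set of $t\in(0,1)$, uniformly over $C$ in the closure of $\mathcal C_n$. Put $\eta(0)=0$, and let $\bar\eta$ be the greatest convex minorant of $\eta$ on $[0,1)$.

For $y\ge0$, let $x_+(y)\ge1$ and $x_-(y)\le1$ be the solutions of $x\log x-x+1=y$, with $x_-(y):=0$ for $y\ge1$.

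**Theorem 4.** *Under these assumptions, the following limits hold in probability.*

*(i) If $n\delta_n/w_n\to\infty$, then*
$$\sup_{C\in\mathcal C_n}\frac{\sqrt n\,|P_n(C)-P(C)|}{\sqrt{\delta_nw_n}}\to\int_0^1\sqrt{2\bar\eta'(t)}\,dt .$$

*(ii) If $n\delta_n/w_n\to c\in(0,\infty)$, then*
$$\sup_{C\in\mathcal C_n}\frac{P_n(C)}{P(C)}\to\int_0^1x_+\Big(\frac{\bar\eta'(t)}c\Big)dt,\qquad\inf_{C\in\mathcal C_n}\frac{P_n(C)}{P(C)}\to\int_0^1x_-\Big(\frac{\bar\eta'(t)}c\Big)dt .$$

*Proof.* Apply Theorem 1 separately to $\{I_C\}$ and $\{-I_C\}$, with $L$ a large multiple of $w_n+\log n\delta_n$. Put $\rho_n:=\sqrt{n\delta_n/w_n}$. Then $\Delta=o(\rho_nw_n)$.

By (6.1) and Laplace's method, for each $\lambda\ge0$ and uniformly in $C$,

$$-\frac1{w_n}\log\int e^{-\lambda w_nP(C\setminus D)/\delta_n}\mu_n(dD)\to J(\lambda),$$

where

$$J(\lambda):=\inf_{0\le t<1}\{\eta(t)+\lambda(1-t)\}=\int_0^1\big(\lambda\wedge\bar\eta'(t)\big)\,dt .$$

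By monotonicity, the convergence is locally uniform in $\lambda$. The substitution $\theta=s/\rho_n$ gives

$$\frac{\Psi_\mu(\pm I_C)}{\rho_nw_n}=\int_0^{L\rho_n}\frac{\Phi_\mu(\pm I_C,s/\rho_n)}{w_n}\,\frac{ds}{s^2}.$$

The corresponding value of $\lambda$ is $\rho_n^2k(\pm s/\rho_n)$. It tends to $\lambda_\pm(s):=s^2/2$ in case (i), and to $\lambda_\pm(s):=ck(\pm s/\sqrt c)$ in case (ii). Taking $\mu=\mu_n$ and using Fatou's lemma, we get

$$\liminf\frac{\Gamma_n^*}{\rho_nw_n}\ge\int_0^\infty J(\lambda_\pm(s))\,\frac{ds}{s^2}.$$

For the upper bound on $\Gamma_n$, take $\mu=(\mu_n+\mu_0)/2$, with $\mu_0$ from Lemma 5. On a bounded interval $(0,s_1]$, dominated convergence applies, since $\Phi_\mu/w_n\le\rho_n^2k(\pm s/\rho_n)=O(s^2)$. For $s>s_1\ge1$, Lemma 5 gives $\Phi_\mu=O(w_n+\log s+s/\rho_n)$, so this range contributes $O(1/s_1)+o(1)$. Hence $\limsup\Gamma_n/(\rho_nw_n)$ is at most the same integral.

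Corollary 1 now shows that $\mathbb E\|n(P_n-P)\|_{\mathcal C_n}=O(\rho_nw_n)$. By Theorem 1, each one-sided supremum, divided by $\rho_nw_n$, converges to the corresponding integral. To evaluate the integrals, use Fubini's theorem and

$$\int_0^\infty\Big(\frac{s^2}2\wedge y\Big)\frac{ds}{s^2}=\sqrt{2y},\qquad\int_0^\infty\big(k(\pm\theta)\wedge y\big)\frac{d\theta}{\theta^2}=|x_\pm(y)-1| .\qquad\square$$

For arcs of length $\delta_n\to0$ on the circle, (6.1) holds with $w_n=\log(1/\delta_n)$ and $\eta\equiv1$ on $(0,1)$. Theorem 4 then gives the constant $\sqrt2$ of [22] and the Erdős–Rényi constants of [19].

We end with a geometric class whose constant has a transition. Let $P$ be uniform on the torus $\mathbb R^2/\mathbb Z^2$. Fix a rectangle with sides $l_2\le l_1\le1/10$, and put $\alpha:=l_1/(l_1+l_2)$. Its *frame* consists of its points within distance $\zeta_n\to0$ of the boundary. Let $\mathcal C_n$ be a countable dense family of rotated and translated copies of the frame. Take $w_n=\log(1/\delta_n)$, and let $\mu_n$ be the law of a uniformly rotated and translated copy.

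Two strips of width $\zeta_n$ crossing at an angle $\vartheta$ overlap in area at most $\zeta_n^2/|\sin\vartheta|$. So an overlap of at least $t\delta_n$ confines the relative angle, and one component of the relative shift, to sets of length $O(\zeta_n)$. If $t>\alpha$, both a long and a short side must be overlapped substantially, and both components of the shift are confined. Conversely, an overlap $t\delta_n$ with $t<\alpha$ survives a small fixed shift along the long sides. Any overlap with $t<1$ survives changes of all three parameters by a small multiple of $\zeta_n$.

Thus $\eta=2$ on $(0,\alpha)$ and $\eta=3$ on $(\alpha,1)$. If $\alpha\le2/3$, then $\bar\eta(t)=3t$. Otherwise $\bar\eta$ has the two slopes $2/\alpha$ and $1/(1-\alpha)$. When $n\delta_n/\log(1/\delta_n)\to\infty$, Theorem 4 gives

$$\sup_{C\in\mathcal C_n}\frac{\sqrt n\,|P_n(C)-P(C)|}{\sqrt{\delta_n\log(1/\delta_n)}}\ \longrightarrow\ \begin{cases}\sqrt6,&l_1\le2l_2,\\[2pt]2\sqrt\alpha+\sqrt{2(1-\alpha)},&l_1>2l_2,\end{cases}$$

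in probability. The capacity $P(\bigcup\mathcal C_n)/\delta_n$ equals $1/\delta_n$ for every aspect ratio, so it cannot determine this constant.
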